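\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Every Finite Sequence of Positive Prices Appears\\[.2cm] in Some Three-Buyer Sequential Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a full information sequential auction of identical items with two buyers, equilibrium prices never rise. Narayan, Prebet and Vetta showed that this fails with three buyers: for each tie-breaking rule they gave an eight-item auction in which the price rises once. We prove that, under the same equilibrium concept (dropout bids), three buyers can produce any finite sequence of positive prices. Specifically, take $k$ positive numbers, the largest being $\rho$ times the smallest. We construct a single auction with three buyers, weakly decreasing marginal values and $O(k+(\rho-1)k^3)$ items in which these numbers are the prices of $k$ consecutive rounds under every tie-breaking rule. Here, as in the earlier work, a tie-breaking rule is a function of the overbidding graph. In particular, the price can rise by an arbitrary factor, and it can rise in a constant fraction of the rounds.

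For valuations that are only required to be non-decreasing, we obtain two further results, which hold even when ties are broken using the entire history. First, in a three-buyer auction with $T$ items, all but the last $O(\sqrt T)$ prices can be arbitrary non-negative numbers. Second, three items are necessary and sufficient for a price rise.
\end{abstract}

\section{Introduction}\label{sec:intro}

A sequential auction sells identical items one at a time. For risk neutral, unit-demand buyers with symmetric independent private values, the classical theory of Milgrom and Weber~\cite{MW00,Web83} predicts the same expected price in every round. In practice, later items tend to be cheaper. This pattern, reported for wine by Ashenfelter~\cite{Ash89} and since found in many other markets, is known as the \emph{declining price anomaly}. See~\cite{NPV19} for an account of the evidence.

Gale and Stegeman~\cite{GS01} gave a purely strategic explanation. With two multiunit-demand buyers and full information, prices weakly decrease at the equilibrium that survives the iterative deletion of weakly dominated strategies. Their theorem does not require decreasing marginal values. When marginal values do decrease, Ahunbay, Lucier and Vetta~\cite{ALV20} reached the same conclusion for two buyers who do not overbid, and Rodriguez~\cite{Rod09} constructed an equilibrium with declining prices in which one buyer acts as a monopsonist on the residual supply.

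With three or more buyers, a loser may care who wins, so each round is an auction with interdependent valuations~\cite{Fun96,JM96}. Paes Leme, Syrgkanis and Tardos~\cite{PST12} found equilibria of such auctions by means of an ascending price mechanism. Using these equilibria, Narayan, Prebet and Vetta~\cite{NPV19} proved that for every tie-breaking rule there is a three-buyer auction with non-monotonic prices. Their example, found by computer search, has eight items, weakly decreasing marginal values and price trajectory $(15,17,0,0,0,0,0,0)$. It works for five of their ten classes of tie-breaking rules. The other five classes give monotonic prices on it, and are handled by relabelling two buyers. To our knowledge, this is the strongest previous theorem on rising prices in this model.

One small rise leaves open the possibility that a weaker form of the theorem of Gale and Stegeman survives. Perhaps the price can rise only by a bounded factor, or only in a few rounds. Perhaps every auction has declining prices under \emph{some} tie-breaking rule. We show that each of these statements is false.

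\subsection{Results and Overview of the Paper}

All our results concern the equilibrium given by the \emph{dropout bids}, which is the equilibrium studied in~\cite{NPV19}. We recall it in Section~\ref{sec:model}, together with the definition of a tie-breaking rule as a function of the \emph{overbidding graph}. Our main result is that any positive prices can occur consecutively, and that one auction serves for all tie-breaking rules.

\begin{theorem}\label{thm:main}
Let $p_1,\dots,p_k$ be positive numbers and let $\rho=\max_s p_s/\min_s p_s$. Put
\[
r=145k+\lceil 576(\rho-1)k^3\rceil .
\]
There is a sequential auction with three buyers, weakly decreasing marginal values and $2(r+k)+1$ items such that, under every tie-breaking rule, the price in round $r+s$ is $p_s$ for $s=1,\dots,k$.
\end{theorem}

This is proved in Section~\ref{sec:concave}. It follows that the price can be multiplied by $\rho$ in one round of an auction with $O(\rho)$ items. It also follows that every pattern of rises and falls among $k$ consecutive prices occurs with $O(k)$ items. If, as in~\cite{NPV19}, the buyers may be relabelled to suit the rule, then the prescribed prices can be placed at the start of the auction.

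The theorem of Gale and Stegeman covers all non-decreasing valuations. In that generality we can control almost the entire trajectory, and we need no consistency in the way ties are broken.

\begin{theorem}\label{thm:general}
Let $T\ge5$ and $d=\lceil\sqrt{2T}\,\rceil+1$. Let $p_1,\dots,p_T$ be non-negative numbers such that $p_T=\min_s p_s$ and $p_{T-d+1}>p_{T-d+2}>\dots>p_T$. There is a sequential auction with three buyers, non-decreasing valuations and $T$ items whose price trajectory is exactly $(p_1,\dots,p_T)$, however ties are broken.
\end{theorem}

This is proved in Section~\ref{sec:general}. Thus the first $T-d$ prices can be any non-negative numbers, and the price can rise $T-d$ times in succession. So, for non-decreasing valuations, adding a third buyer takes the maximum number of rises from zero to $(1-o(1))T$.

Before either construction, we show in Section~\ref{sec:small} that three items are necessary and sufficient for a rise when valuations are non-decreasing. The auctions of Sections~\ref{sec:small} and~\ref{sec:general} have some increasing marginal values. None of the proofs relies on computer calculation.

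\section{The Sequential Auction Model}\label{sec:model}

There are $T$ identical items, sold one per round to two or more buyers. Buyer~$i$ has value $V_i(\ell)$ for $\ell$ items, where $V_i(0)=0$ and $V_i$ is non-decreasing. Its marginal values are $v_i(\ell)=V_i(\ell)-V_i(\ell-1)$. All valuations are common knowledge. For a real number $y$ we write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$.

A \emph{node} $x$ lists the number $x_i$ of items that each buyer has won so far. We write $t=T-\sum_i x_i$ for the number of items left, and call $x$ a \emph{sink} if $t=0$. Otherwise $x^i$ denotes the child reached when Buyer~$i$ wins the next item. The \emph{forward utility} $u_i(x)$ is the profit of Buyer~$i$ from $x$ onwards, so it is zero at a sink. The \emph{value} of the node to Buyer~$i$ is $\Pi_i(x)=V_i(x_i)+u_i(x)$. At a non-sink node, Buyer~$i$ will pay up to
\[
w_{ij}=\Pi_i(x^i)-\Pi_i(x^j)=v_i(x_i+1)+u_i(x^i)-u_i(x^j)
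\]
to win in place of Buyer~$j$. We call the numbers $w_{ij}$, $j\neq i$, the \emph{weights} of Buyer~$i$.

\subsection{Dropout Bids and Tie-Breaking Rules}

Each round is resolved by the following ascending price mechanism~\cite{PST12,NPV19}. The price starts at zero. Buyer~$i$ stays in at price $q$ as long as $w_{ij}>q$ for some Buyer~$j$ who is still in. The price at which a buyer leaves is its \emph{dropout bid}. Let $p$ be the highest dropout bid and let $S^*$ be the set of buyers who make it. The \emph{overbidding graph} has vertex set $S^*$, with an arc $(i,j)$ whenever $w_{ij}>p$. It is acyclic. The winner is one of its sources, and pays $p$. If Buyer~$i$ wins then $\Pi_i(x)=\Pi_i(x^i)-p$, and $\Pi_j(x)=\Pi_j(x^i)$ for $j\neq i$.

Working upwards from the sinks determines the equilibrium. Its \emph{price trajectory} is the sequence of prices along the path of winners from the root. This outcome is the one adopted in~\cite{NPV19} for both first-price and second-price auctions; see Section~2.3 of that paper for its justification by the iterative deletion of dominated bids. Our proofs use only the description above, so they apply to both formats.

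Following~\cite[Section~4.1]{NPV19}, a \emph{tie-breaking rule} is a function $\tau$ that assigns to each labelled directed acyclic graph one of its sources. We say that a statement holds \emph{however ties are broken} if it remains true when the source may be chosen using the entire history of the auction. In that setting values are attached to histories, and a claim about a node is a claim about every history that leads to it.

\subsection{Basic Properties of the Equilibrium}

The following elementary lemmas hold however ties are broken. The first restates the mechanism in terms of cycles, in the spirit of~\cite{PST12}.

\begin{lemma}\label{lem:round}
Consider a non-sink node with price $p$.
\begin{enumerate}[(i)]
\item The price is the maximum of $0$ and, over all directed cycles of buyers, the least weight on the cycle.
\item If $p>0$ then $S^*$ is the largest set $S$ such that every $i\in S$ has $w_{ij}\ge p$ for some $j\in S\setminus\{i\}$.
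\item If $w_{ij}>p$ then Buyer~$j$ does not win.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose every member of a set has weight more than $q\geq 0$ against another member. Then no member can be the first to leave at a price of at most $q$. Conversely, the buyers who remain after all departures at price $q$ form such a set, so they form the largest one. It is non-empty exactly when some cycle has all its weights above $q$. This gives (i), and taking $q$ slightly below $p$ gives (ii).

For (iii), suppose $j\in S^*$ and $w_{ij}>p$. Then $i\in S^*$, either by (ii) or because $S^*$ contains every buyer when $p=0$. Hence $j$ is not a source.
\end{proof}

Call Buyer~$i$ \emph{satiated} at $x$ if $V_i(x_i+t)=V_i(x_i)$.

\begin{lemma}\label{lem:basic}
Forward utilities are non-negative. A satiated buyer has zero forward utility and zero weights. If the price at $x$ is positive, then $S^*$ contains no satiated buyer, and each Buyer~$i$ has $u_i(x)\ge u_i(x^j)$ for some $j\neq i$.
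\end{lemma}
\begin{proof}
Suppose the price is positive. If Buyer~$i$ loses, take $j$ to be the winner. If it wins, take $j$ with $w_{ij}\ge p$, using Lemma~\ref{lem:round}(ii). In both cases $u_i(x)\ge u_i(x^j)$. If the price is zero then $u_i(x)\ge u_i(x^j)$ for the winner $j$, even when $j=i$. So $u_i\ge0$ by induction. A satiated buyer cannot gain any value and remains satiated at every child, so its forward utility and weights are zero. By Lemma~\ref{lem:round}(ii), it is outside $S^*$ when the price is positive.
\end{proof}

Many of our rounds reduce to a contest between two buyers, where the recursion of Gale and Stegeman~\cite{GS01} applies.

\begin{lemma}\label{lem:duel}
Let the buyers be $i,j,\ell$. Suppose $\pi=\min\{w_{ij},w_{ji}\}$ is positive and neither weight of Buyer~$\ell$ exceeds $\pi$. Then the price is $\pi$. If Buyer~$\ell$ does not win, which is automatic when both its weights are less than $\pi$, then
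\[
\Pi_i(x)=\Pi_i(x^i)-\pi\qquad\text{and}\qquad\Pi_j(x)=\Pi_j(x^j)-\pi .
\]
\end{lemma}
\begin{proof}
Every cycle except the one on $\{i,j\}$ uses a weight of Buyer~$\ell$. So the claims about the price and about Buyer~$\ell$ follow from parts (i) and (ii) of Lemma~\ref{lem:round}. Say Buyer~$i$ wins. Then $w_{ji}=\pi$ by part (iii), and so $\Pi_j(x)=\Pi_j(x^i)=\Pi_j(x^j)-\pi$.
\end{proof}

\section{A Three-Item Auction with Non-Monotonic Prices}\label{sec:small}

We begin by finding the smallest auction in which the price can rise.

\begin{theorem}\label{thm:small}
For non-decreasing valuations the following hold, however ties are broken.
\begin{enumerate}[(i)]
\item With any number of buyers, the last price is at most the price before it. In particular, the price never rises in a two-item auction.
\item There is an auction with three buyers and three items whose price trajectory is $(3,4,2)$.
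\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let Buyer~$i$ win the penultimate round at node $x$ for a price $p$, and let $p'$ be the price at $x^i$. In the last round the weights are the marginal values, so $p'$ is the second highest marginal value. Thus some $j\ne i$ has $v_j(x_j+1)\ge p'$, with equality if Buyer~$j$ loses that round. Whether it wins or loses, $\Pi_j(x^i)=V_j(x_j+1)-p'$. Since $\Pi_j(x^j)\ge V_j(x_j+1)$, we have $w_{ji}\ge p'$ at $x$. Lemma~\ref{lem:round}(iii) now gives $p\ge p'$.

(ii) Give Buyers~1, 2 and 3 the marginal values $(2,2,0)$, $(0,3,0)$ and $(0,0,20)$. The last round is a standard auction, with the following outcomes.
\[
\begin{array}{c|cccccc}
x&(2,0,0)&(1,1,0)&(0,2,0)&(1,0,1)&(0,1,1)&(0,0,2)\\\hline
\text{price}&0&2&0&0&2&2\\
\Pi(x)&(4,0,0)&(2,1,0)&(2,3,0)&(4,0,0)&(0,1,0)&(0,0,18)
\end{array}
\]
At each earlier node, Lemma~\ref{lem:round} leaves only one possible winner.
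\[
\begin{array}{c|ccc|cc|c}
x&w_{12},w_{13}&w_{21},w_{23}&w_{31},w_{32}&\text{winner}&\text{price}&\Pi(x)\\\hline
(1,0,0)&2,\,0&1,\,1&0,\,0&1&1&(3,0,0)\\
(0,1,0)&0,\,2&2,\,2&0,\,0&2&0&(2,3,0)\\
(0,0,1)&4,\,4&1,\,1&18,\,18&3&4&(0,0,14)\\
(0,0,0)&1,\,3&3,\,3&14,\,14&3&3&(0,0,11)
\end{array}
\]
So Buyer~3 wins all three items, at prices $3$, $4$ and $2$.
\end{proof}

Observe the cause of the rise. On taking its first item, Buyer~1 has value $3$ if two items remain but value $4$ if one item remains. The smaller supply helps Buyer~1 in its contest with Buyer~2. Both of our general constructions exploit this effect. One buyer wins a run of items, and each price is set by a contest between the other two that would take place off the equilibrium path.

\section{Arbitrary Prices with Decreasing Marginal Values}\label{sec:concave}

Here we prove Theorem~\ref{thm:main}. Buyers~2 and~3, the \emph{twins}, have the same valuation and together want all but one of the items. So Buyer~1 can wait and take the last item for free. Its bid in each earlier round is the extra profit it would make by winning now and then competing. A two-buyer auction with this waiting behaviour appears in~\cite[Example~2]{ALV20}.

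During the $k$ rounds that interest us, competing would put Buyer~1 in a close race with one twin, while the other twin acts only as a reserve price. As in the race model of Harris and Vickers~\cite{HV85}, a buyer who falls far enough behind stops competing; see also~\cite[Example~3]{ALV20}. The race magnifies small differences in marginal values. This lets us choose the profit of Buyer~1 separately for each level of supply.

\subsection{The Auction}

Fix integers $k\ge1$ and $r>4k$, and put
\[
h=r-2k-1,\qquad L=r+k,\qquad T=2L+1,\qquad M=2^{T+1},\qquad R=3M.
\]
Let $b(1),\dots,b(r)$ and $c(1),\dots,c(r)$ be non-decreasing sequences in $[1,2]$. Write $B(m)=\sum_{\ell\le m}b(\ell)$ and $C(m)=\sum_{\ell\le m}c(\ell)$. For $r-2k\le e\le r-k$ and $e<m\le r$, define
\[
D(e,m)=\sum_{\ell=1}^{e}(m-e+\ell)\big(b(\ell)-c(\ell)\big).
\]
(Similar weighted sums occur in the two-buyer welfare bounds of Ahunbay and Vetta~\cite{AV20}.) We will choose the sequences in Section~\ref{sec:tune}. Until then we assume only the following.
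\begin{enumerate}
\item[(A1)] $b(\ell)=c(\ell)=1$ for $\ell\le h$.
\item[(A2)] $\sum_{\ell\le r-k}(b(\ell)-1)\le\frac12$ and $\sum_{\ell\le r-k}(c(\ell)-1)\le\frac12$.
\item[(A3)] $D(r-k,r)\le0$.
\end{enumerate}
The coefficients in $D(e,m)$ lie in $[0,r]$. So (A2) and $r>4k$ give
\begin{equation}\label{eq:small}
|D(e,m)|\le r/2<e\le 2h .
\end{equation}
The marginal values are
\begin{align*}
\text{Buyer 1:}\quad& R+2,\ R+b(r),\ R+b(r-1),\ \dots,\ R+b(1),\ R,\ R,\ \dots\\
\text{Buyers 2 and 3:}\quad& R+c(r),\ R+c(r-1),\ \dots,\ R+c(1),\ \underbrace{R,\ \dots,\ R}_{k},\ 0,\ 0,\ \dots
\end{align*}
These are weakly decreasing. The \emph{premium} of a marginal value $v$ is $(v-R)^+$.

\subsection{The Subgames where Buyer 1 Competes}

Call a node \emph{contested} if $x_1\ge1$ and $x_2,x_3\le L$. At such a node $t\le(L-x_2)+(L-x_3)$. So, unless the node is a sink, Buyer~1 and at least one twin are not satiated. A win by a buyer who is not satiated leads to another contested node. The lemmas of this subsection hold however ties are broken. Consequently they also hold with the twins exchanged.

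\begin{lemma}\label{lem:crude}
At a contested node all forward utilities are at most $M$. If the node is not a sink, the price is positive.
\end{lemma}
\begin{proof}
We prove the bound $2^{t+1}-2$ by induction on $t$. Let $\mu=2^t-2$ be the bound at the contested children. Every weight between two unsatiated buyers is at least $R-\mu>0$, and hence so is the price. The winner is therefore unsatiated, and its forward utility is at most $(R+2)+\mu-(R-\mu)=2^{t+1}-2$. Each loser has forward utility at most $\mu$.
\end{proof}

\begin{lemma}\label{lem:alone}
Take a contested node at which the next marginal value exceeds $R$ for at most one buyer. Then the forward utility of each buyer is the sum of the premiums of its next $t$ marginal values.
\end{lemma}
\begin{proof}
The hypothesis passes to the contested children, and we use induction on $t$. For unsatiated buyers $i$ and $j$, the induction hypothesis gives $w_{ij}=R+(v_i(x_i+t)-R)^+$. This exceeds $R$ for at most one $i$, so the price is $R$. If there is such an $i$ then it wins, by Lemma~\ref{lem:round}(iii). Thus the winner collects its next $t$ premiums. Each loser collects its next $t-1$ premiums, and its $t$th premium is zero.
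\end{proof}

We now solve the race. Take a contested node with $x_1\le r+1$, $x_2\ge r$ and $x_3\le r$. Describe it by
\[
m=r+1-x_1,\qquad n=r-x_3,\qquad e=x_2-2k .
\]
Here $m$ and $n$ count the positive premiums that Buyers~1 and~3 have left. We have $r-2k\le e\le r-k$ and $t=m+n-e$, so $e$ is their excess demand. A win by Buyer~1 lowers $m$, a win by Buyer~3 lowers $n$, and a win by Buyer~2 raises $e$. Define the \emph{losses}
\[
\lambda_1(m,n,e)=B(m)-u_1(x),\qquad \lambda_3(m,n,e)=C(n)-u_3(x).
\]
For a given $e$ and $1\le y\le e$, put $\theta_y=B(e)-B(e-y)-y$. Then $0\le\theta_y\le\frac12$ by (A2), and
\begin{equation}\label{eq:theta}
\sum_{y=1}^{e}\theta_y=\sum_{\ell=1}^{e}\ell\,(b(\ell)-1)\le e/2 .
\end{equation}

\begin{lemma}\label{lem:race}
At these nodes $u_2=0$, and the losses are as follows.
\[
\begin{array}{cl|l|l}
&\text{Position}&\lambda_1&\lambda_3\\\hline
\mathrm{(a)}&m\le e,\ n\le e&B(e-n)+t&C(e-m)+t\\
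\mathrm{(b)}&m=e+1,\ n\le e&B(e)&\theta_1+\dots+\theta_n\\
\mathrm{(c)}&m=n+1,\ n>e&B(e)&D(e,n)^+\\
\mathrm{(d)}&m\ge\max\{n,e\}+2&B(e)&0\\
\mathrm{(e)}&m=n>e&B(e)-D(e,m)^+&C(e)-D(e,m)^-
\end{array}
\]
The remaining positions, where $n>\max\{m,e\}$, are the mirror images of {\rm(b)--(d)}. That is, exchange Buyers~1 and~3, $m$ and $n$, and $b$ and $c$. This changes the sign of $D$.
\end{lemma}
\begin{proof}
We use induction on $t$. If $t=0$ then $m+n=e$ and row (a) is correct. If $n=0$ then $m\ge e$, and Lemma~\ref{lem:alone} gives $\lambda_1=B(e)$ and $\lambda_3=u_2=0$. This agrees with rows (a), (b) and (d). The case $m=0$ is symmetric.

So let $m,n,t\ge1$. By symmetry, it suffices to treat the five displayed rows. By induction, both weights of Buyer~2 equal $R$, unless it is satiated. Also $w_{13}=R+a_1$ and $w_{31}=R+a_3$, where
\[
a_1=\lambda_1(m,n-1,e)-\lambda_1(m-1,n,e),\qquad a_3=\lambda_3(m-1,n,e)-\lambda_3(m,n-1,e).
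\]
Put $a=\min\{a_1,a_3\}$. We will check that $a\ge0$ and that Buyer~2 does not win. Lemma~\ref{lem:duel} then gives $u_2=0$ and
\begin{equation}\label{eq:rec}
\lambda_1(m,n,e)=\lambda_1(m-1,n,e)+a,\qquad \lambda_3(m,n,e)=\lambda_3(m,n-1,e)+a .
\end{equation}
We first compute $a$ in each row. In rows (a)--(d), substituting its value into~\eqref{eq:rec} gives the stated losses directly.

\smallskip
\noindent\emph{Row} (a). Here $a_1=b(e-n+1)$ and $a_3=c(e-m+1)$. The two indices sum to $e+2-t$, which is at most $2h+1$ by~\eqref{eq:small}. So one of them is at most $h$, and $a=1$ by (A1).

\smallskip
\noindent\emph{Row} (b). A win by Buyer~1 leads to row (a), with losses $B(e-n)+n$ and $n$. Thus $a_1=\theta_n$ and $a_3=n-(\theta_1+\dots+\theta_{n-1})\ge1$. So $a=\theta_n$.

\smallskip
\noindent\emph{Row} (c). A win by Buyer~1 leads to row (e), and a win by Buyer~3 leads to row (d). Thus $a_1=D(e,n)^+$ and $a_3=C(e)-D(e,n)^-$. By~\eqref{eq:small} we have $a_3-a_1=C(e)-|D(e,n)|>0$. So $a=D(e,n)^+$.

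\smallskip
\noindent\emph{Row} (d). Both children have $\lambda_1=B(e)$. Thus $a_1=0$ and $a_3=\lambda_3(m-1,n,e)\ge0$. So $a=0$.

\smallskip
\noindent\emph{Row} (e). If $m=e+1$, then row (b), its mirror image and~\eqref{eq:theta} give
\[
a_1=B(e)-\sum_{\ell=1}^e\ell\,(c(\ell)-1),\qquad a_3=C(e)-\sum_{\ell=1}^e\ell\,(b(\ell)-1).
\]
If $m>e+1$, then row (c) and its mirror image give
\[
a_1=B(e)-D(e,m-1)^-,\qquad a_3=C(e)-D(e,m-1)^+ .
\]
In both cases $a_1,a_3>0$ and $a_1-a_3=D(e,m)$. So~\eqref{eq:rec} gives $\lambda_1=B(e)-a_1+a=B(e)-D(e,m)^+$ and $\lambda_3=C(e)-a_3+a=C(e)-D(e,m)^-$.

\smallskip
It remains to show that Buyer~2 does not win. This is automatic if $a>0$ or if Buyer~2 is satiated. Otherwise the price is $R$, we have $e<r-k$, and we are in one of the rows (b)--(d). Consider the child $(m,n,e+1)$. By induction, the loss of Buyer~1 there is $B(e+1)$ if $m>e+1$, and is $B(e+1-n)+n$ if $m=e+1$. Either way it is at least $e+1$. On the other hand, $\lambda_1(m-1,n,e)=B(e)-a_1\le e+\frac12$. Hence
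\[
w_{12}=R+\lambda_1(m,n,e+1)-\lambda_1(m-1,n,e)>R,
\]
and Buyer~2 does not win, by Lemma~\ref{lem:round}(iii).
\end{proof}

For $0\le y,z\le L$, define the \emph{threat} of Buyer~1 to be $\varphi(y,z)=u_1(1,y,z)$. Row (e) gives
\begin{equation}\label{eq:threat}
\varphi(r+s-1,0)=B(r)-B(h+s)+D(h+s,r)^+\qquad(1\le s\le k+1).
\end{equation}
When $y,z<r$, all three buyers have positive premiums and the threat may depend on how ties are broken. We do not need to solve those subgames, because the following comparison is enough.

\begin{lemma}\label{lem:threat}
For $0\le y,z\le L$ we have $\varphi(y,z)\ge\varphi(L,z)$. Moreover, $\varphi(y,z)>0$ unless $y=z=L$.
\end{lemma}
\begin{proof}
Let $\sigma(y)=\min\{k,L-y\}$ and $G(y,z)=B(r)-B(r-\sigma(y)-\sigma(z))$. The function $G$ is non-increasing in $y$, and is positive unless $y=z=L$. So it suffices to show that $\varphi\ge G$, with equality when $y=L$.

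If $y,z\ge r$ then $t=\sigma(y)+\sigma(z)$ at the node $(1,y,z)$, and $\varphi=G$ by Lemma~\ref{lem:alone}.

If $y\ge r>z$ then Lemma~\ref{lem:race} applies with $m=r$, $n=r-z$ and $e=r-\sigma(y)-\sigma(z)$. It gives $\varphi=G$ when $z\ge1$, and $\varphi=G+D(e,r)^+$ when $z=0$. For $y=L$ the extra term vanishes, by (A3). The case $z\ge r>y$ is symmetric.

Finally, let $y,z<r$. By Lemmas~\ref{lem:crude} and~\ref{lem:basic}, $\varphi(y,z)\ge\min\{\varphi(y+1,z),\varphi(y,z+1)\}$. The function $G$ takes the same value at these three points, so the inequality follows by downward induction on $y+z$.
\end{proof}

\subsection{The Equilibrium Path for Any Tie-Breaking Rule}

Let $A$ be the graph on $\{1,2,3\}$ whose arcs are $(2,1)$ and $(3,1)$. This is the graph that determines the equilibrium path in the example of~\cite{NPV19}. Its sources are the twins. Since they have the same valuation, we may assume that $\tau(A)=2$. If $\tau(A)=3$ then the same argument applies to the same auction, with the roles of the twins exchanged.

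\begin{lemma}\label{lem:path}
Let $0\le y,z\le L$ and $(y,z)\ne(L,L)$. The price at the node $(0,y,z)$ is $\varphi(y,z)$. Buyer~2 wins there if $y<L$, and Buyer~3 wins otherwise.
\end{lemma}
\begin{proof}
We use downward induction on $y+z$, and show at the same time that
\begin{equation}\label{eq:path}
u_1(0,y,z)=R+2,\qquad u_3(0,y,z)=\sum_{\ell=z}^{L-1}\big(v_3(\ell+1)-\varphi(L,\ell)\big).
\end{equation}
At $(0,L,L)$ both twins are satiated and Buyer~1 takes the last item for free. So~\eqref{eq:path} holds there.

Take any other node, and let $i$ be an unsatiated twin. By~\eqref{eq:path} and Lemma~\ref{lem:crude},
\[
w_{1i}=\varphi(y,z)\le M\qquad\text{and}\qquad w_{i1}\ge R-M>M .
\]
Recall that $\varphi(y,z)>0$. So if the other twin is satiated, then Buyer~$i$ wins at price $\varphi(y,z)$.

Now suppose neither twin is satiated. By~\eqref{eq:path} and Lemma~\ref{lem:threat},
\[
w_{32}=v_3(z+1)+u_3(0,y,z+1)-u_3(0,y+1,z)=\varphi(L,z)\le\varphi(y,z).
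\]
Every cycle uses either $w_{32}$ or a weight of Buyer~1. Hence the price is $\varphi(y,z)$, and $S^*=\{1,2,3\}$. The overbidding graph is either $A$, or $A$ together with the arc $(2,3)$. In the first case $\tau$ selects Buyer~2. In the second case Buyer~2 is the only source.

In every case, the winner and price just found give~\eqref{eq:path} at $(0,y,z)$.
\end{proof}

Thus one twin wins the first $L$ items. For $1\le s\le k$, the price in round $r+s$ is given by~\eqref{eq:threat}, whatever the tie-breaking rule.

\subsection{Prescribing the Prices}\label{sec:tune}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to choose $b$ and $c$. Put $\eta=1/(72k^2)$, and $\beta_s=(k+s)\eta$ for $1\le s\le2k+1$. Then $\sum_s\beta_s=(2k+1)^2\eta\le\frac18$. Define
\[
q_0=\sum_{s=1}^{2k+1}(1+\beta_s)\le4k\qquad\text{and}\qquad q_s=\frac{q_0\,p_s}{\min_\ell p_\ell}\quad(1\le s\le k).
\]
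Multiplying all valuations by a positive constant multiplies all prices by that constant, and changes no overbidding graph. So it suffices to produce the prices $q_1,\dots,q_k$. Put $W=4k(\rho-1)$. Then $q_0,\dots,q_k$ lie in $[q_0,q_0+W]$, and $r\ge145k+144k^2W$.

For $0\le s\le k$, let
\[
E_s=q_s-\sum_{\ell=s+1}^{2k+1}(1+\beta_\ell).
\]
We have $E_0=0$ and $E_s\ge0$. For $s\geq1$ we have $E_s-E_{s-1}=q_s-q_{s-1}+1+\beta_s$. Define $\delta_1,\dots,\delta_k$ recursively by
\begin{equation}\label{eq:delta}
r\delta_s=E_s-E_{s-1}+\sum_{\ell<s}\delta_\ell .
\end{equation}
Summing these equations gives
\begin{equation}\label{eq:E}
\sum_{\ell=1}^{s}(r-s+\ell)\,\delta_\ell=E_s\qquad(1\le s\le k).
\end{equation}

We need two estimates. First, $|\delta_s|\le k\eta$. Indeed, by induction,
\[
r|\delta_s|\le W+2+k^2\eta=W+\tfrac{145}{72}\le rk\eta .
\]
Second, $\delta_s-\delta_{s-1}\le\eta$ for $2\le s\le k$. Indeed, subtracting consecutive instances of~\eqref{eq:delta} gives
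\[
r(\delta_s-\delta_{s-1})=(q_s-2q_{s-1}+q_{s-2})+\eta+\delta_{s-1}\le2W+(k+1)\eta\le r\eta .
\]
Put $\gamma_s=\beta_s-\delta_s$ for $1\le s\le k$. By the two estimates, these numbers are positive and non-decreasing, and their sum is at most $\frac18+\frac1{72}<\frac14$. Put $\gamma_s=\frac14$ for $k<s\le2k+1$.

Now set $b(\ell)=c(\ell)=1$ for $\ell\le h$, and
\[
b(h+s)=1+\beta_s,\qquad c(h+s)=1+\gamma_s\qquad(1\le s\le2k+1).
\]
Both sequences are non-decreasing, lie in $[1,2]$ and satisfy (A1). Since $r-k=h+k+1$, they satisfy (A2). They also satisfy (A3), because
\[
D(r-k,r)=\sum_{\ell=1}^{k+1}(r-k-1+\ell)(\beta_\ell-\gamma_\ell)\le\frac r8-r\gamma_{k+1}<0 .
\]
Finally, \eqref{eq:E} says that $D(h+s,r)=E_s\ge0$ for $1\le s\le k$. By Lemma~\ref{lem:path} and~\eqref{eq:threat}, the price in round $r+s$ is $B(r)-B(h+s)+E_s=q_s$.
\end{proof}

\begin{corollary}
The following hold for three buyers with weakly decreasing marginal values.
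\begin{enumerate}[(i)]
\item For any $\rho>1$ there is an auction with $O(\rho)$ items in which, under every tie-breaking rule, a positive price is followed by a price $\rho$ times as large.
\item For any real numbers $y_1,\dots,y_k$ there is an auction with at most $292k+3$ items in which, under every tie-breaking rule, $k$ consecutive prices are in the same relative order as $y_1,\dots,y_k$. In particular, the number of consecutive rises can be linear in the number of items.
\item For any tie-breaking rule and any positive $p_1,\dots,p_k$ there is an auction whose first $k$ prices are $p_1,\dots,p_k$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), apply Theorem~\ref{thm:main} to $(1,\rho)$. For (ii), apply it to $p_s=K+y_s$, with $K$ so large that the $p_s$ are positive and $576(\rho-1)k^3\le1$. For (iii), take the subgame rooted at $(0,r,0)$ if $\tau(A)=2$, and the subgame rooted at $(0,0,r)$ otherwise.
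\end{proof}

\section{Price Trajectories under General Valuations}\label{sec:general}

Next we prove Theorem~\ref{thm:general}. Buyer~2 has a large constant marginal value $R$, and will win every item. Buyer~1 has a low value for its first item, but values each later item above $R$. Buyer~3 has no value for fewer than $d$ items. If Buyer~1 wins an item then Buyer~2 can no longer make a profit, and Buyers~1 and~3 enter a contest whose outcome we control. If Buyer~3 wins an item first, then Buyer~2 has so much to lose that it stops Buyer~3 from winning any more.

\subsection{The Auction}

Note that $d\le T$ and $d(d-1)/2\ge T+1$. Put $q(N)=p_{T-N}-p_T\ge0$ for $0\le N<T$. Then $0=q(0)<q(1)<\dots<q(d-1)$. Let
\[
P=\max_sp_s>0,\qquad g(N)=P\,(10T)^N,\qquad K=3g(T),\qquad R=3^{T+1}K .
\]
The valuations are given by $V_1(0)=0$ and
\[
V_1(m+1)=p_T+Rm+f(m),\qquad V_2(m)=Rm,\qquad
V_3(n)=\begin{cases}0&\text{if }n<d,\\ Rn+g(n)&\text{if }n\ge d.\end{cases}
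\]
Here $f(N)=q(N)$ for $N<d$. The remaining values $f(d),\dots,f(T-1)$ are chosen in the next lemma. Throughout this section, ties may be broken in any way.

\subsection{The Subgames where Buyer 1 Has Won}

Write $[N,m,n]$ for the node $(m+1,\,T-1-N,\,n)$, and call $N$ its \emph{level}. This node has $t=N-m-n$ items left, and its subgame involves $f$ only at arguments up to $N-n$. A win by Buyer~1 raises $m$, a win by Buyer~3 raises $n$, and a win by Buyer~2 lowers the level. Define the \emph{surpluses}
\[
s_1=\Pi_1-p_T-Rm,\qquad s_3=\Pi_3-Rn .
\]
Then $w_{ij}=R+s_i(x^i)-s_i(x^j)$ for $i\in\{1,3\}$.

\begin{lemma}\label{lem:f}
We can choose $f$ to be strictly increasing, with $f(N)\le2g(N)$, so that the following hold however ties are broken. At every node $[N,m,n]$ we have $u_2=0$ and $0\le s_1\le f(N-n)$. If $n=0$ then $s_3=0$. Finally, $s_1[N,0,0]=q(N)$.
\end{lemma}
\begin{proof}
We use induction on the level $N$ and, within a level, on $t$. So whenever we treat a non-sink node, $u_2=0$ at its children, and both weights of Buyer~2 equal $R$.

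\smallskip
\noindent\emph{Step 1: nodes with $m>N-d$.} Buyer~3 cannot reach $d$ items, so it is satiated and $s_3=-Rn$. We claim that $s_1=f(N-n)$ and $u_2=0$. This is clear at a sink. Elsewhere, induction gives $w_{12}=R+f(N-n)-f(N-1-n)>R$, and Lemma~\ref{lem:duel} applied to Buyers~1 and~2 proves the claim.

For $n=0$ this argument needs $f(N)>f(N-1)$. If $N<d$ then that inequality is given, and Step~1 covers the whole level. So assume $N\ge d$. We will use Step~1 with $n=0$ only after $f(N)$ has been chosen. Put $\Gamma=2g(N-1)$. Then $f(N-1)\le\Gamma$ and $R>g(N)=5T\Gamma$.

\smallskip
\noindent\emph{Step 2: nodes with $m\le N-d$ and $n\ge1$.} These subgames do not involve $f(N)$. We claim that $u_2=0$, that the surpluses do not depend on how ties are broken, and that
\begin{equation}\label{eq:bounds}
0\le s_1\le f(N-n),\qquad g(N-m)-t\Gamma\le s_3\le g(N-m).
\end{equation}
This holds at a sink, where $s_1=f(m)$ and $s_3=g(n)$. At a non-sink node we claim in addition that $a_1=w_{13}-R$ and $a_3=w_{31}-R$ are positive.

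Suppose for the moment that they are, and put $a=\min\{a_1,a_3\}$. By Lemma~\ref{lem:duel}, Buyer~2 loses and $s_i(x)=s_i(x^i)-a$ for $i=1,3$. Hence
\begin{equation}\label{eq:between}
s_1(x^3)\le s_1(x)<s_1(x^1),\qquad s_3(x^1)\le s_3(x)<s_3(x^3).
\end{equation}
Also $a\le a_1\le f(N-1)\le\Gamma$. The other claims at $x$ now follow from the claims at its children. It remains to prove positivity, and there are three cases.
\begin{enumerate}[(i)]
\item Let $m=N-d$. Here we also show that $s_1=f(m)$, as is true at the sink $[N,N-d,d]$. Since $x$ is not a sink, $n<d$. The child $x^1$ belongs to Step~1. So $a_1=f(N-n)-f(m)\in(0,\Gamma]$, and $a_3=s_3(x^3)+Rn\ge R-T\Gamma>\Gamma$. Thus $a=a_1$ and $s_1(x)=s_1(x^3)=f(m)$.
\item Let $m<N-d$ and $t=1$. Then $n\ge d$. So $a_1=f(m+1)-f(m)>0$ and $a_3=g(n+1)-g(n)>0$.
\item Let $m<N-d$ and $t\ge2$. Then $x^1$ and $x^3$ are non-sink nodes of Step~2. As in the two-buyer theory of~\cite{GS01}, we compare them through their common child $y=[N,m+1,n+1]$. By~\eqref{eq:between} at these two nodes, $s_1(x^1)\ge s_1(y)>s_1(x^3)$ and $s_3(x^3)\ge s_3(y)>s_3(x^1)$.
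\end{enumerate}
This proves the claims. Now observe that, at a non-sink node of this step with $m=0$,
\[
a_3\ge g(N)-T\Gamma-g(N-1)>\Gamma\ge a_1 .
\]
So $s_1(x)=s_1(x^3)$ at each such node. Consequently
\begin{equation}\label{eq:zero}
s_1[N,0,1]=f(0)=0 .
\end{equation}

\smallskip
\noindent\emph{Step 3: nodes with $m\le N-d$ and $n=0$.} Put $\kappa_m=s_3[N,m,1]$ for $0\le m\le N-d$. By Step~2, these numbers depend neither on $f(N)$ nor on how ties are broken. So we may define
\[
f(N)=q(N)+\sum_{m=0}^{N-d}\kappa_m^+ .
\]
By~\eqref{eq:bounds}, $4T\Gamma\le\kappa_0\le g(N)$, and $\kappa_m\le\Gamma/2$ for $m\ge1$. Hence
\[
f(N-1)<f(N)\le P+g(N)+T\Gamma/2\le2g(N).
\]
We show by downward induction on $m$ that, at $[N,m,0]$,
\[
s_1=q(N)+\sum_{\ell<m}\kappa_\ell^+,\qquad s_3=u_2=0\qquad(0\le m\le N-d+1).
\]
For $m=N-d+1$ this is Step~1. Let $1\le m\le N-d$. Both weights of Buyer~3 equal $R+\kappa_m$, and both weights of Buyer~2 equal $R$. We have $s_1(x^1)\ge\kappa_0$, while $s_1(x^2)$ and $s_1(x^3)$ are at most $f(N-1)$. So both weights of Buyer~1 are at least $R+\kappa_0-\Gamma>R+\kappa_m^+$. By Lemma~\ref{lem:round}, Buyer~1 wins at price $R+\kappa_m^+$, as required.

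Finally, let $m=0$. By~\eqref{eq:zero}, $w_{13}=R+q(N)+\kappa_0\ge w_{31}=R+\kappa_0>R$. Lemma~\ref{lem:duel} gives $s_1=q(N)$ and $s_3=u_2=0$.
\end{proof}

\subsection{The Subgames where Buyer 1 Has Not Won}

\begin{lemma}\label{lem:one}
At a non-sink node $x$ with $x_1=0$, both weights of Buyer~1 equal $\Pi_1(x^1)$, which lies in $[0,K]$. Moreover, $w_{21}\ge R$, Buyer~1 does not win, and $\Pi_1(x)=0$.
\end{lemma}
\begin{proof}
By induction, $\Pi_1(x^2)=\Pi_1(x^3)=0$. By Lemma~\ref{lem:f}, $0\le\Pi_1(x^1)\le P+2g(T)\le K$. That lemma also gives $u_2(x^1)=0$, so $w_{21}\ge R$. If Buyer~1 won, the price would be at least $R$ by Lemma~\ref{lem:round}(iii), and at most $K$ by Lemma~\ref{lem:round}(ii). This is impossible.
\end{proof}

We next show that Buyer~3 gains nothing from winning a first item. This is where we use the size of $d$.

\begin{lemma}\label{lem:three}
At every node $(0,x_2,1)$ we have $\Pi_3=0$.
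\end{lemma}
\begin{proof}
We first solve the two-buyer auction obtained by deleting Buyer~1, ignoring $g$ and dividing all values by $R$. For $n\ge1$ and $t\ge0$, put
\[
Z(n,t)=\frac{d(d-1)-n(n+1)}{2}-nt,\qquad X(n,t)=\min\{Z(n,t)^+,t\},\qquad Y(n,t)=\min\{Z(n,t)^-,n\}.
\]
Here $X$ plays the role of $u_2$ and $Y$ plays the role of $\Pi_3$, when Buyer~3 holds $n$ items and $t$ items remain. For $t\ge1$ the corresponding weights are
\[
\alpha=1+X(n,t-1)-X(n+1,t-1),\qquad \chi=Y(n+1,t-1)-Y(n,t-1).
\]
Put $\mu=\min\{\alpha,\chi\}$. We claim that $\mu\ge0$ and
\begin{equation}\label{eq:ideal}
X(n,t)=1+X(n,t-1)-\mu,\qquad Y(n,t)=Y(n+1,t-1)-\mu .
\end{equation}
Write $Z=Z(n,t)$. Then $Z(n,t-1)=Z+n$ and $Z(n+1,t-1)=Z-t$. There are three cases, and~\eqref{eq:ideal} follows in each.
\begin{enumerate}[(i)]
\item Let $Z\ge t$. Then $X(n,t-1)=t-1$ and $Y(n+1,t-1)=Y(n,t-1)=0$. So $\alpha\ge1$ and $\mu=\chi=0$.
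\item Let $-n<Z<t$. Then $X(n+1,t-1)=Y(n,t-1)=0$. So $\alpha=\min\{Z+n+1,t\}$ and $\chi=\min\{n+1,t-Z\}=\alpha-Z$. Both are positive, and we have $\alpha-\mu=Z^+$ and $\chi-\mu=Z^-$.
\item Let $Z\le-n$. Then $X(n,t-1)=X(n+1,t-1)=0$ and $Y(n+1,t-1)=n+1$. So $\chi\ge1$ and $\mu=\alpha=1$.
\end{enumerate}

Now return to the three-buyer auction. We claim that, at a node $x=(0,x_2,n)$ with $n\ge1$,
\begin{equation}\label{eq:approx}
|u_2(x)-R\,X(n,t)|\le3^tK,\qquad|\Pi_3(x)-R\,Y(n,t)|\le3^tK .
\end{equation}
We have $X(n,0)=0$. Also $Y(n,0)$ is $0$ for $n<d$ and is $n$ for $n\ge d$. So the error at a sink is at most $g(n)\le K$.

Let $t\ge1$ and put $\varepsilon=3^{t-1}K$. By induction, $w_{23}$ and $w_{32}$ are within $2\varepsilon$ of $R\alpha$ and $R\chi$, respectively. The weights of Buyer~1 are at most $K\le\varepsilon$. Since $\mu\geq0$, Lemma~\ref{lem:round}(i) shows that the price $p$ is within $2\varepsilon$ of $R\mu$. The winner is Buyer~2 or Buyer~3, by Lemma~\ref{lem:one}. For the winner $i$, the difference $\Pi_i(x^i)-\Pi_i(x)$ is $p$. For the other of these two buyers, the same difference is its weight against the winner. That weight is at least $R\mu-2\varepsilon$, and is at most $p$ by Lemma~\ref{lem:round}(iii). So for both buyers the difference is within $2\varepsilon$ of $R\mu$. By~\eqref{eq:ideal}, the error at $x$ is at most $3\varepsilon$. This proves~\eqref{eq:approx}.

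Finally, let $n=1$ and $1\le t\le T-1$. Then $Z=d(d-1)/2-1-t\ge1$. We are in case (i) or (ii), so $\alpha\ge\chi+1$. As $R>4\varepsilon$,
\[
w_{23}\ge R\chi+R-2\varepsilon>R\chi+2\varepsilon\ge p .
\]
Hence Buyer~3 does not win, and neither does Buyer~1. So from $(0,x_2,1)$ onwards Buyer~2 wins every item, and $\Pi_3=V_3(1)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The valuations are non-decreasing, because $f$ and $g$ are increasing and non-negative. We show by downward induction on $s$ that Buyer~2 wins at the node $x=(0,s-1,0)$ for the price $p_s$.

Put $N=T-s$, so that $x^1=[N,0,0]$. By Lemmas~\ref{lem:f} and~\ref{lem:one}, both weights of Buyer~1 equal $p_T+q(N)=p_s$. Buyer~3 has value zero at $x^1$ by Lemma~\ref{lem:f}, at $x^2$ by induction, and at $x^3$ by Lemma~\ref{lem:three}. So its weights are zero.

For Buyer~2 we have $w_{21}\ge R>P$. By induction $u_2(x^2)\ge N(R-P)$, and $u_2(x^3)\le NR$ because prices are non-negative. So $w_{23}\ge R-NP>P$. By Lemma~\ref{lem:round}, the price is $p_s$ and Buyer~2 is the only possible winner.
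\end{proof}

\section{Conclusion}

At the dropout bid equilibrium with three buyers, no pattern of consecutive positive prices can be ruled out. This remains true when marginal values weakly decrease and the tie-breaking rule is chosen after the auction is known. Our auctions are carefully engineered, and their marginal values are exponentially larger than the prescribed prices. They therefore do not conflict with the experimental finding of~\cite{NPV19} that rises are rare in random instances.

Three questions remain open. Does Theorem~\ref{thm:main} hold when ties are broken using the history? Our proof uses the fact that the same twin is selected whenever the graph $A$ appears. Can the number of items in that theorem be made independent of $\rho$? Finally, can the $O(\sqrt T)$ closing rounds in Theorem~\ref{thm:general} be replaced by a constant number? By Theorem~\ref{thm:small}(i), they cannot be removed entirely.

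\end{document}
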